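# Optimal Regret–Violation Trade-offs for General Benchmarks in Stochastic Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers stochastic constrained contextual bandits in which a general rule, applied to the unknown instance, sets the levels that the reward and the constraints must reach. Fixed budgets, least relaxations of infeasible budgets and fair shares are examples. For every rule determined by a bounded number of policies, we characterize the attainable combinations of anytime regret and constraint violation. The characterization is tight up to a factor $O(\log^3T)$ and an additive $\tilde O(\sqrt{AUT})$, where $A$ is the number of actions and $U$ is the error of an online regression oracle. One algorithm, built from virtual queues and inverse gap weighting, attains the whole trade-off for every rule.

Two consequences follow. Each such problem is equivalent to a bandit problem with constantly many arms, no contexts and horizon $T/(AU)$. Also, fixed constraint thresholds permit $\tilde O(\sqrt{AUT})$ regret and violation without Slater's condition, while under any non-constant threshold rule of the above kind, regret $O(\sqrt{AUT})$ forces violation $\Omega(T^{3/4}(AU)^{1/4})$.

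## 1. Introduction

A contextual bandit learner repeatedly sees a context, chooses an action and receives a reward. In advertising, scheduling and treatment allocation, it must also respect budgets or service guarantees. Constrained contextual bandits (CCB) express these requirements as thresholds on long-run averages.

Han et al. (2023) and Slivkins et al. (2023) reduced CCB to online regression. Guo and Liu (2024) combined a virtual queue with inverse gap weighting. Their algorithm, LOE2D, has regret and violation $\tilde O(\min\{\sqrt{TU}/\varepsilon^2,T^{3/4}U^{1/4}\})$ without knowing the Slater margin $\varepsilon$. They asked for one algorithm that is optimal whatever is assumed about feasibility, and they conjectured a lower bound of order $\min\{\sqrt{TU}/\varepsilon,T^{3/4}U^{1/4}\}$.

All these results assume that the thresholds are known and can be met. Once that assumption is dropped, the thresholds depend on the instance. An infeasible budget has to be relaxed by an unknown amount. A service guarantee may be a fraction of the best possible service, and a fair share depends on what the other users could receive. Every choice gives a different learning problem, which leads to the following question.

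*Given a rule that sets the benchmark, what is the optimal trade-off between regret and violation, and does one algorithm attain it for all rules?*

We answer both parts for every rule determined by a bounded number of policies.

- **Algorithm Design:** Planned LOE2D runs the queue-based controller of Guo and Liu (2024) toward $O(\log T)$ successive targets. Tracking a target explores every policy that could be mixed with others to reach it, so only the targets need to be planned.
- **Theoretical Analysis:** We define a function $\beta(\lambda)$ of a price vector $\lambda$, using only convex sets in the outcome space. Up to the factors in the abstract, a vector $B$ of regret and violation bounds is attainable exactly when $\lambda\cdot B\ge\beta(\lambda)$ for all $\lambda$. The two sides match in $A$ and $U$ as well as in $T$.
- **Applications:** Short calculations with $\beta$ give Table 1. In particular, the conjectured lower bound fails under the oracle assumption for which it was posed.

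**Table 1:** Main consequences. $R$ is the regret and $V$ the violation, with $\sqrt{AUT}\le R\le V$. A dash means that we know of no earlier result with regression oracles.

| Benchmark | Earlier work | This paper |
|---|---|---|
| Any finitely determined rule | – | $\lambda\cdot B\gtrsim\beta(\lambda)$ for all $\lambda$ |
| Fixed feasible thresholds, no margin | $\tilde O(T^{3/4})$; $\tilde O(\sqrt T)$ with confidence intervals | $\tilde O(\sqrt{AUT})$ |
| Non-constant thresholds | $\tilde\Theta(A^{1/3}T^{2/3})$ for one rule, without contexts | $RV^2=\Omega(AUT^2)$, tight for Lipschitz rules |
| Least $\ell_p$ relaxation of several constraints | – | $RV^{2p}=\tilde\Theta(AUT^{2p})$ |
| Per-user shares in utility maximization | – | $\tilde\Theta(T^{3/4}(AU)^{1/4})$ |

### Related works

**Contextual Bandits:** Inverse gap weighting is due to Abe and Long (1999), and its use with online regression to Foster and Rakhlin (2020). Coverage of near-optimal policies is central to Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The decision-estimation coefficient (Foster et al., 2021, 2023) describes regret for general model classes, but leaves a gap governed by the estimation error. Our quantity has a similar offset form. It applies to general benchmarks over the worst function class, where that gap can be closed. Expressing minimax rates geometrically goes back to Donoho and Liu (1991).

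**Constrained Contextual Bandits:** Agrawal and Devanur (2014) treat known convex constraints without contexts. Guo et al. (2025) and Ben Yahmed (2026) obtain $\tilde O(\sqrt T)$ bounds without Slater's condition, using oracles that give pointwise confidence intervals. With squared-error oracles, Sarkar and Sinha (2026) obtain that rate under conditions such as almost sure feasibility, and $T^{3/4}$ for general signed costs. Yu et al. (2026) remove Slater's condition in online convex optimization.

Instance-dependent benchmarks have mostly been studied one at a time. The closest work is Sinha et al. (2021), who prove the rate $\tilde\Theta(A^{1/3}T^{2/3})$ for bandits with cost subsidy. Theorem 9 extends the conflict behind their lower bound to all finitely determined threshold rules. Kagrecha et al. (2020) give instance-dependent bounds for possibly infeasible multi-armed bandits.

## 2. Problem Formulation

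**Stochastic Constrained Contextual Bandits:** In each period $t\le T$, where $T\ge2$, the learner sees a context $x_t$ drawn independently from an unknown law. It chooses $a_t\in[A]$ and observes an outcome $y_t\in[-3,3]^d$, whose conditional law depends only on $(x_t,a_t)$. Larger is better in every coordinate.

Let $\mu(x,a)$ be the mean outcome, and let $\mu(x,q)$ be its average under an action distribution $q$. For a randomized policy $\pi$, write $\mu(x,\pi)=\mu(x,\pi(x))$ and $\mu(\pi)=\mathbb E\mu(x,\pi)$. Vector inequalities and the positive part $[\cdot]_+$ are coordinatewise.

**Assumption 1** *The function $\mu$ belongs to a known class $\mathcal F$. For every policy $\pi$ there is a policy $\pi'$ with $\mu(\pi)\le\mu(\pi')\in[0,1]^d$.*

The second condition is a normalization, and it holds whenever $y_t\in[0,1]^d$. The wider range only leaves room for noise in the lower bound.

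**Benchmarks:** A *region* is a nonempty compact convex set $K\subseteq[0,1]^d$ such that $0\le u\le w\in K$ implies $u\in K$. The region of an instance is

$$K=\{w\in[0,1]^d:\ w\le\mu(\pi)\text{ for some policy }\pi\}.$$

It is closed because the set of policies is weak-* compact. For a set $S$, let

$$\operatorname{dist}(w,S)=\min_{u\in S}\max_i[w_i-u_i]_+ .$$

If $S$ is a region and $\operatorname{dist}(w,S)\le\eta$, then $[w-\eta\mathbf 1]_+\in S$.

A *benchmark* is any known map $s$ from regions to $[0,1]^d$. The learner should average at least $s_i(K)$ in coordinate $i$.

To recover the problem of Guo and Liu (2024), with rewards $r_t\in[0,1]$ and costs $c_t\in[-1,1]$, take $y_t=(r_t,(1-c_t)/2)$. Set $s(K)=(\nu^*,1/2)$ if the offline problem is feasible with value $\nu^*$, and $s(K)=0$ otherwise.

**Regret and Constraint Violation:** The *shortfall* in coordinate $i$ is

$$\mathcal B_i(T)=\mathbb E\Big[\max_{0\le t'\le T}\ \sum_{t\le t'}\big(s_i(K)-\mu_i(x_t,a_t)\big)\Big].$$

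This is the anytime regret for a reward coordinate, and the anytime violation for a constraint coordinate. It bounds the usual expected quantities at time $T$.

**Online Regression Oracles:** Before $a_t$ is chosen, an oracle predicts $\hat\mu_t(x_t,a)\in[-3,3]^d$ for every $a$.

**Assumption 2** *Under any learner, with probability at least $1-T^{-2}$,*

$$\sum_{t\le T}\|\hat\mu_t(x_t,a_t)-\mu(x_t,a_t)\|_2^2\le U .$$

For a finite class of bounded real functions there is an oracle with error $O(\log(|\mathcal F|/\delta))$ with probability $1-\delta$ (Foster and Rakhlin, 2023). Applying it to each coordinate gives $U\le C\log(|\mathcal F|T)$. We assume throughout that $U\ge C_0\log T$ for a sufficiently large $C_0$.

Unless stated otherwise, constants depend only on $d$ and on the integer $k$ of Assumption 3 below. The notation $\tilde O$ also hides powers of $\log T$.

We call $B\in\mathbb R^d_+$ *attainable* if, for every class and oracle satisfying Assumptions 1 and 2, some learner has $\mathcal B_i(T)\le B_i$ for all $i$ on all instances.

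## 3. Planned Lyapunov Optimization Based Estimation to Decision

A *plan* $n$ gives nonnegative weights $n(w)$ to finitely many points $w\in[0,1]^d$. The weight is the time assigned to outcome $w$, and $|n|$ is the total weight. Put $\tilde w=(w,1)$ and define the zonotope

$$Z_n=[-1,1]^{d+1}+\sum_w n(w)\,[-\tilde w,\tilde w].$$

Let $\|w\|_n=\min\{\alpha\ge0:\tilde w\in\alpha Z_n\}$. Then $1/(|n|+1)\le\|w\|_n\le1$. Set

$$J=2+(d+1)\log_{3/2}(1+2T),\qquad \kappa=C_2J,\qquad \mathbb G=\{0,1/T,\dots,1\}^d .$$

The constants $C_1$ and $C_2$ are chosen sufficiently large, in that order.

---

**Planned LOE2D Framework**

**Initialization:** The inputs are $s$ and $B\in\mathbb R^d_+$. Start with the empty plan $n$ and the certified set $P=\{0\}$.

Repeat the following stage until period $T$.

- **Optimistic Benchmark Estimation:** Call a region $K'$ *plausible* if

$$P\subseteq K'\quad\text{and}\quad \operatorname{dist}(w,P)^2\le\kappa AU\|w\|_n\ \text{ for all }w\in K'. \tag{1}$$

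  For each $i\in[d]$, choose a plausible $K_i$ that maximizes $s_i$ to within $1/T$. If no region is plausible, play uniformly until the end.

- **Planning:** Choose a plan $\delta$ supported on $\bigcup_iK_i$ such that

$$\sum_w\delta(w)\Big(\frac1T+\|w\|_n\Big)=1,\qquad \sum_w\delta(w)\big(s_i(K_i)-w_i\big)\le\kappa B_i\quad\text{for all }i. \tag{2}$$

  Update $n\leftarrow n+\delta$. Set $v=\sum_wn(w)w/|n|$, $\ell=\lceil|n|\rceil$ and $\rho=\sqrt{A\ell/U}$.

- **Estimation to Decision and Virtual Queue Update:** Reset $Q=0\in\mathbb R^d$. In each of the next $\ell$ periods, let $z_t=Q_t/\sqrt{\|Q_t\|_2^2+\ell}$ and $\hat L_t(a)=z_t\cdot\hat\mu_t(x_t,a)$. Draw $a_t$ from

$$p_t(a)=\frac1{\zeta_t+\rho(\max_{a'}\hat L_t(a')-\hat L_t(a))}, \tag{3}$$

  where $\zeta_t\in[1,A]$ normalizes $p_t$. Give $y_t$ to the oracle and set $Q_{t+1}=[Q_t+v-y_t]_+$.

- **Certification:** Let $\chi_t(q)=\sum_aq(a)/p_t(a)$. For a sequence $\mathbf q=(q_t)$ of action distributions over this stage, put

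$$\hat y(\mathbf q)=\frac1\ell\sum_t\hat\mu_t(x_t,q_t),\qquad r(\mathbf q)=\frac{C_1}{\ell}\sqrt{U\sum_t\chi_t(q_t)} .$$

  Replace $P$ by the set of $u\in\mathbb G$ with $u\le[\hat y(\mathbf q)-r(\mathbf q)\mathbf 1]_+$ for some $\mathbf q$.

---

The components play the following roles.

- **Optimism in each coordinate.** Each coordinate is protected against its own most demanding region. These demands may conflict. Condition (2) permits a shortfall in proportion to the time used and the uncertainty removed, as in information-directed sampling (Russo and Van Roy, 2014; Kirschner and Krause, 2018).
- **Tracking the whole plan.** The queues track the average of everything planned so far. This explores each achievable outcome $w$ as though it had been tried for about $1/\|w\|_n$ periods, even if $w$ was never planned.

Each period uses one oracle update. Only the $O(\log T)$ planning steps depend on the benchmark, and they do not access $\mathcal F$. We make no claim about their running time for an arbitrary $s$.

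## 4. Theoretical Results

The lower bound needs one condition on the benchmark.

**Assumption 3** *Every region $K$ contains a nonempty set $W$ of at most $k$ points such that $s(K')=s(K)$ for all regions $K'$ with $W\subseteq K'\subseteq K$.*

We call $W$ a *basis*, following the theory of LP-type problems (Sharir and Welzl, 1992). The assumption holds whenever $s(K)$ is computed from $k$ successive optimizations over $K$ with a fixed tie-breaking order, since the optimizers form a basis. It requires no continuity, concavity or margin.

For a price vector $\lambda$ in the simplex $\Delta_d$ and $\gamma\ge0$, define

$$\Gamma(\lambda,\gamma)=\sup_{K_1,\dots,K_d}\Big\{\sum_{i}\lambda_is_i(K_i)-\max_{w\in\bigcup_iK_i}\Big[\lambda\cdot w+\gamma\operatorname{dist}\Big(w,\bigcap_iK_i\Big)^2\Big]\Big\}, \tag{4}$$

where the supremum is over regions. Each region sets one demand. The learner answers with one outcome, and earns its Lagrangian value plus a bonus for telling the regions apart.

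The function $\Gamma$ is at most $1$, and it is nonincreasing and 1-Lipschitz in $\gamma$. We can therefore define

$$\beta(\lambda)=\min\Big\{b\ge0:\ T\,\Gamma\Big(\lambda,\frac b{AU}\Big)\le b\Big\}. \tag{5}$$

The inequality in (5) holds exactly when $b\ge\beta(\lambda)$.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) For any benchmark, if $\lambda\cdot B\ge\beta(\lambda)$ for all $\lambda\in\Delta_d$, then on every instance Planned LOE2D satisfies*

$$\mathcal B_i(T)\le C\big(B_i\log^3T+\sqrt{AUT}\log^2T\big)\qquad\text{for all }i.$$

*(ii) Let Assumption 3 hold and $A\ge2dk$. Then every attainable $B$ satisfies*

$$\lambda\cdot B\ge c\,\beta(\lambda)\qquad\text{for all }\lambda\in\Delta_d .$$

*For each $\lambda$, this is already forced by one finite class with $\log|\mathcal F|\le U$ and a known context distribution.*

**Theorem 2** *Under the conditions of Theorem 1(ii), suppose $H=T/(AU)\ge2$ is an integer. Call the problem with the same benchmark, $dk$ arms, no contexts and horizon $H$ the small problem.*

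*(i) If a learner has shortfalls at most $B'_i$ on all instances of the small problem, then $\tilde O(AUB'_i+\sqrt{AUT})$ is attainable.*

*(ii) If $B$ is attainable, then some learner has shortfalls $\tilde O(B_i/(AU)+\sqrt H)$ on all instances of the small problem.*

**Remark 3** *Suppose any learner attains $B\ge\sqrt{AUT}\,\mathbf 1$, even one that knows $\mathcal F$ and has unlimited computation. By Theorem 1, Planned LOE2D with input $B/c$ attains $O(B\log^3T)$. By Theorem 2, both upper and lower bounds for the small problem transfer to general function approximation.*

**Remark 4** *The theorems do not resolve shortfalls below $\sqrt{AUT}$. The lower bound concerns anytime shortfall. A learner judged only at time $T$ may do better for some benchmarks by repaying an early deficit.*

### 4.1. A Key Lemma of "Lyapunov Drift + Coverage"

Fix an instance with region $K$. For each $u\in K\cap\mathbb G$, fix a policy with mean at least $u$. Let $\Pi$ be the set of mixtures of these policies. Every $w\in[0,1]^d$ then has a policy $\pi_w\in\Pi$ with

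$$\mu(\pi_w)\ge w-\big(\operatorname{dist}(w,K)+1/T\big)\mathbf 1. \tag{6}$$

Let $e_t=\sum_ap_t(a)\|\hat\mu_t(x_t,a)-\mu(x_t,a)\|_2^2$, and take $z_t=0$ if the algorithm has switched to uniform play. Let $\mathcal E$ be the event on which the following two statements hold.

- The errors satisfy $\sum_{t\le T}e_t\le CU$.
- For every interval $I\subseteq[T]$, $\pi\in\Pi$ and $\lambda\in\Delta_d$, the sum over $I$ of each term below has sup-norm at most $C\sqrt{U|I|}$:

$$y_t-\mu(x_t,a_t),\qquad \mu(x_t,\pi)-\mu(\pi),\qquad z_t\cdot(y_t-\mu(x_t,p_t)),$$

$$z_t\cdot(\mu(x_t,\pi)-\mu(\pi)),\qquad \max_a\lambda\cdot\mu(x_t,a)-\max_{w\in K}\lambda\cdot w .$$

This event has probability at least $1-3T^{-2}$. For the first statement, recall that adapted variables $X_t\in[0,G]$ satisfy $\sum\mathbb E_{t-1}X_t\le2\sum X_t+4G\log T$ with probability at least $1-T^{-2}$, and apply Assumption 2. For the second, all five terms are bounded martingale differences. Apply Azuma's inequality and a union bound over intervals, the at most $(T+1)^d$ fixed policies, and a $1/T$-net of $\Delta_d$. Linearity covers mixtures, and Lipschitz continuity covers all $\lambda$.

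**Lemma 5** *On $\mathcal E$, consider a stage and a policy $\pi\in\Pi$ with $\mu(\pi)\ge v-\epsilon\mathbf 1$, where $\epsilon\ge0$. Let $I$ be an initial segment of the stage and $Q$ the queue vector after it. Then*

$$\|Q\|_2+\frac1{2\rho}\sum_{t\in I}\chi_t(\pi(x_t))\le C\big(\sqrt{AU\ell}+\epsilon\ell\big).$$

**Proof** Write $\chi_t=\chi_t(\pi(x_t))$, and note that $\chi_t\ge1$. Average the expression for $1/p_t(a)$ in (3) under $p_t$ and under $\pi(x_t)$, and subtract. This gives

$$z_t\cdot\big(\hat\mu_t(x_t,\pi)-\hat\mu_t(x_t,p_t)\big)=(A-\chi_t)/\rho .$$

By Cauchy–Schwarz, every action distribution $q$ satisfies

$$\|\hat\mu_t(x_t,q)-\mu(x_t,q)\|_2\le\sqrt{\chi_t(q)e_t}. \tag{7}$$

For $q=p_t$ the left side is at most $\sqrt{e_t}$. Since $\|z_t\|_2\le1$,

$$z_t\cdot\big(\mu(x_t,\pi)-\mu(x_t,p_t)\big)\le\frac{A-\chi_t}\rho+2\sqrt{\chi_te_t}\le\frac A\rho-\frac{\chi_t}{2\rho}+2\rho e_t. \tag{8}$$

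The Lyapunov function $\Phi(Q)=\sqrt{\|Q\|_2^2+\ell}$ has gradient $z_t$ at $Q_t$ and Hessian norm at most $1/\sqrt\ell$. Taking positive parts does not increase it. Hence

$$\Phi(Q_{t+1})-\Phi(Q_t)\le z_t\cdot(v-y_t)+8d/\sqrt\ell .$$

Now decompose

$$v-y_t=[v-\mu(\pi)]+[\mu(\pi)-\mu(x_t,\pi)]+[\mu(x_t,\pi)-\mu(x_t,p_t)]+[\mu(x_t,p_t)-y_t].$$

The first bracket contributes at most $\sqrt d\,\epsilon$ per period, because $z_t\ge0$. The second and fourth are controlled by $\mathcal E$, and the third by (8). Summing over $I$, with $\Phi(0)=\sqrt\ell$ and $\rho=\sqrt{A\ell/U}$, proves the lemma. ∎

### 4.2. Planning and Certification

The next two lemmas are proved in Appendices A and B.

**Lemma 6** *Suppose $\lambda\cdot B\ge\beta(\lambda)$ for all $\lambda$. Then (2) has a solution whenever a plausible region exists. There are at most $J$ stages, and each has $\ell\le2|n|$ and $\ell\le2T$.*

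**Lemma 7** *Under the same hypothesis, on $\mathcal E$ the true region $K$ is plausible at the start of every stage. The plan tracked in each stage satisfies*

$$E:=\sum_wn(w)\operatorname{dist}(w,K)\le\sqrt{J\kappa AU\ell}.$$

### 4.3. Regret and Constraint Violation Bound

We prove Theorem 1(i). Work on $\mathcal E$ and fix a stage. Since $K$ is always plausible, every planning step has $s_i(K)\le s_i(K_i)+1/T$. Summing (2) over the steps so far gives

$$|n|\,(s_i(K)-v_i)\le J\kappa B_i+2 .$$

Mix the policies $\pi_w$ with weights $n(w)/|n|$. By (6), the mixture meets the hypothesis of Lemma 5 with $\epsilon\ell\le2E+2$. Thus $\|Q\|_2\le C\sqrt{J\kappa AUT}$ throughout the stage.

On any initial segment $I$, the queue update gives $\sum_{t\in I}(v_i-y_{t,i})\le Q_i$. Using $|I|\le2|n|$ and $\mathcal E$, we obtain

$$\sum_{t\in I}\big(s_i(K)-\mu_i(x_t,a_t)\big)\le2J\kappa B_i+C\sqrt{J\kappa AUT}.$$

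Add this over at most $J$ stages, and recall that $J$ and $\kappa$ are $O(\log T)$. The complement of $\mathcal E$ contributes $O(1/T)$ to the expectation. ∎

### 4.4. Lower Bound

We prove Theorem 1(ii). Fix $\lambda$ with $\beta(\lambda)>0$, and let $b=\beta(\lambda)/2$. By (4) and (5), there are regions $K_1,\dots,K_d$ such that every $w\in\bigcup_iK_i$ satisfies

$$\sum_i\lambda_i\big(s_i(K_i)-w_i\big)\ge\frac bT+\frac b{AU}\,\eta(w)^2,\qquad\text{where }\eta(w)=\operatorname{dist}\Big(w,\bigcap_iK_i\Big). \tag{9}$$

Let $u(w)=[w-\eta(w)\mathbf 1]_+$, which lies in every $K_i$. Let $W_i$ be a basis of $K_i$. We build instances in which $W_i$ is achievable, but only by policies that are hard to detect.

**Actions and contexts.** Put $M=\lfloor A/(dk)\rfloor\ge2$. For each pair $(i,w)$ with $w\in W_i$, create $M$ actions $(i,w,j)$, $j\in[M]$. Any remaining actions return $0$ and are labeled by $w=0$. Contexts are uniform on $[M]^N$, with $N$ chosen below. For $\theta\in[N]$, let

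$$\psi_\theta(x,j)=\begin{cases}1,&j=x_\theta,\\ -1/(M-1),&j\ne x_\theta.\end{cases}$$

**Outcomes.** Action $(i,w,j)$ returns $u(w)+2\xi\,(w-u(w))/\eta(w)$, where $\xi$ is a random sign. If $\eta(w)=0$, it returns $w$. Under the reference law $\mathbb P_0$, all signs are fair. In instance $(i,\theta)$, the actions $(i,w,j)$ have $\mathbb E\xi=\eta(w)\psi_\theta(x,j)/2$, and all other signs are fair.

In instance $(i,\theta)$, action $(i,w,x_\theta)$ has mean $w$ and dominates the other actions $(i,w,j)$. An action $(i',w',j)$ with $i'\neq i$ has mean $u(w')\in K_i$. So Assumption 1 holds, and the region of the instance lies between $W_i$ and $K_i$. Its benchmark is therefore $s(K_i)$. In every instance, an action labeled by $w$ has mean at most $w$.

The class has $dN$ members. Choose $N=\lfloor e^{U/C}\rfloor$, with $C$ large enough that the finite-class oracle satisfies Assumption 2 and $\log(dN)\le U$. For large $C_0$ we also have $\log N\ge\max\{4\log T,32d\}$.

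Let $w_t$ be the point labeling $a_t$, and put $I_0=M\log N/(8d)$, so that $I_0\ge cAU$. Let $\tau$ be the first period at which $\sum_{t\le\tau}\eta(w_t)^2\ge I_0$, or $T$ if there is none. Appendix C proves the following lemma.

**Lemma 8** *For every learner, every $i$, and every event $F$ determined by the first $\tau$ periods,*

$$\frac1N\sum_\theta\mathbb P_{i,\theta}(F)\ge\mathbb P_0(F)-\frac1{2d}.$$

Put $X_i=\sum_{t\le\tau}(s_i(K_i)-w_{t,i})$. By (9), on every sample path,

$$\sum_i\lambda_iX_i\ge b':=b\min\{1,I_0/(AU)\}\ge cb .$$

Hence some $i$ has $\mathbb P_0(\lambda_iX_i\ge b'/d)\ge1/d$. By Lemma 8, this event has probability at least $1/(2d)$ in some instance $(i,\theta)$. In that instance, the running shortfall of coordinate $i$ at time $\tau$ is at least $X_i$. Therefore

$$\lambda\cdot B\ge\lambda_i\mathcal B_i(T)\ge b'/(2d^2)\ge c\,\beta(\lambda).\qquad∎$$

## 5. Applications

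In this section $T\ge AU$ and $A\ge2dk$.

**Threshold Rules:** Let coordinate 1 be the reward. A *threshold rule* has two parts:

- a family $\mathfrak S$ of regions in $[0,1]^{d-1}$, closed under enlargement, which records any feasibility assumption;
- thresholds $\phi(S)\in S$ for each $S\in\mathfrak S$.

Let $S$ be the projection of $K$ onto the constraint coordinates. If $S\in\mathfrak S$, set $s(K)=(\nu,\phi(S))$, with the largest $\nu$ for which this point lies in $K$. Otherwise set $s(K)=0$.

We assume that each $S\in\mathfrak S$ contains at most $k-1$ points such that every region between them and $S$ lies in $\mathfrak S$ and has the same thresholds. These points, given reward $0$, form a basis of $K$ together with $s(K)$. If $S\notin\mathfrak S$, then $\{0\}$ is a basis.

**Theorem 9** *Let $\sqrt{AUT}\le R\le T$, and let $d_H$ be the Hausdorff distance in sup-norm.*

*(i) Suppose $\|\phi(S)-\phi(S')\|_\infty\le L\,d_H(S,S')^\alpha$ on $\mathfrak S$, with $\alpha\in(0,1]$. Then regret $\tilde O(R)$ is attainable together with violation $\tilde O(R+LT(AU/R)^{\alpha/2})$. In particular, constant thresholds permit $\tilde O(\sqrt{AUT})$ for both.*

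*(ii) Suppose $\phi$ is not constant. If regret $R$ and violation $V\ge R$ are attainable, then $RV^2\ge c_\phi AUT^2$, where $c_\phi>0$ depends on the rule.*

**Proof** (i) Fix regions in (4). If none projects into $\mathfrak S$, the expression in braces is nonpositive. Otherwise let $K^*$ be one that does, choosing $K_1$ if possible.

Let $\eta$ be the largest distance from a point of $\bigcup_iK_i$ to $\bigcap_iK_i$. If $\gamma\eta^2\ge1$, the expression is again nonpositive. If not, use $w=s(K^*)$. We have $s_1(K_1)\le w_1$, and $s_i(K_i)\le w_i+L\eta^\alpha$ for $i\ge2$. Thus

$$\Gamma(\lambda,\gamma)\le(1-\lambda_1)L\gamma^{-\alpha/2}.$$

Take $B=(R,V,\dots,V)$ with $V=R+LT(AU/R)^{\alpha/2}$. Then $b=\lambda\cdot B\ge R$, so $T\Gamma(\lambda,b/(AU))\le(1-\lambda_1)V\le b$. Theorem 1(i) applies.

(ii) Suppose $S\subseteq S'$ lie in $\mathfrak S$ and $d_H(S,S')\le\eta$. Suppose also that one of them has thresholds $h\in S$, while the other has threshold $h_i+\Delta$ on some constraint $i$, with $\Delta>0$. We claim that

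$$\eta\le c\sqrt{AU/R}\quad\text{implies}\quad V\ge cT\Delta. \tag{10}$$

Form the smallest regions that contain $(1,h)$ together with $\{0\}\times S$ and $\{0\}\times S'$, respectively. Let the one with thresholds $h$ be $K_1$, so that $s_1(K_1)=1$. Use the other for $K_2,\dots,K_d$. Give price $\epsilon=R/(4V)$ to constraint $i$ and $1-\epsilon$ to the reward.

The bracket in (4) is convex and nondecreasing in $w$. It equals $1-\epsilon+\epsilon h_i\ge3/4$ at $(1,h)$, and is at most $\epsilon+\gamma\eta^2$ on $\{0\}\times S'$. So $\Gamma(\lambda,\gamma)\ge\epsilon\Delta$ whenever $\gamma\eta^2\le1/2$. On the other hand, $\lambda\cdot B\le2R$, and Theorem 1(ii) gives $T\Gamma(\lambda,CR/(AU))\le CR$. Hence $T\epsilon\Delta\le CR$, which is (10).

It remains to find such pairs with $\Delta\ge c_\phi\eta$. Any two members of $\mathfrak S$ have a common enlargement, so $\phi$ differs on some nested pair $S_0\subseteq S_1$. If possible, choose this pair so that some threshold increases. Divide the path $(1-t)S_0+tS_1$, $t\in[0,1]$, into $\lceil1/\eta\rceil$ equal steps.

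If a threshold increases from $S_0$ to $S_1$, it increases by at least $c_\phi\eta$ on some step $S\subseteq S'$. Take $h=\phi(S)$. Otherwise $\phi$ is nonincreasing under all enlargements, and some threshold decreases by at least $c_\phi\eta$ on some step. Take $h=\phi(S')$, which lies in $S$ because $h\le\phi(S)$. Now apply (10) with $\eta=c\sqrt{AU/R}$. ∎

So every non-constant Lipschitz rule has the frontier $RV^2=\tilde\Theta(AUT^2)$ for $R\le V$. Its best balanced rate is $T^{2/3}(AU)^{1/3}$, and regret $\sqrt{AUT}$ costs violation $T^{3/4}(AU)^{1/4}$.

One example is $\phi(S)=\min\{1/2,\max S\}$ with one constraint. This is the problem of Guo and Liu (2024) with the feasibility assumption removed. Another is the guarantee of a fixed fraction of the best achievable service.

**Least Relaxations:** Let $d\ge3$ and $2\le p<\infty$. For every $S$, let $\phi(S)$ be the point of $S$ closest to $\frac12\mathbf 1$ in $\ell_p$. Constants may now depend on $p$.

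Suppose $d_H(S,S')\le\eta$, and put $g=\frac12\mathbf 1-\phi(S)$ and $g'=\frac12\mathbf 1-\phi(S')$. By minimality, $\|g'\|_p\le\|g\|_p+d\eta$ and $\|(g+g')/2\|_p\ge\|g\|_p-d\eta$. Clarkson's inequality gives

$$\Big\|\frac{g-g'}2\Big\|_p^p\le\frac{\|g\|_p^p+\|g'\|_p^p}2-\Big\|\frac{g+g'}2\Big\|_p^p\le C\eta .$$

So Theorem 9(i) applies with $\alpha=1/p$.

Conversely, let $\eta\le1/4$ and $\Delta=(4^{1-p}\eta)^{1/p}$. Let $S$ be the smallest region containing $(\frac14,\frac12-\Delta)$ and $(\frac14-\eta,\frac12)$, and let $S'$ be the smallest containing $(\frac14,\frac12)$. Any further coordinates of these points equal $\frac12$. The first-order condition gives $\phi(S)=(\frac14,\frac12-\Delta)$, while $\phi(S')=(\frac14,\frac12)$. Applying (10), the frontier for $R\le V$ is

$$RV^{2p}=\tilde\Theta(AUT^{2p}).$$

**Network Utility Maximization:** Let the coordinates be the throughputs of $d\ge2$ users. Let $s(K)$ maximize $F(w)=\sum_i\log(1+w_i)$ over $K$, so that $k=1$.

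For regions in (4), let $\eta=\max_j\operatorname{dist}(s(K_j),\bigcap_iK_i)$. The point $u_j=[s(K_j)-\eta\mathbf 1]_+$ lies in every $K_i$, and

$$F(u_j)\ge F(s(K_j))-d\eta\ge F(u_i)-d\eta\ge F(s(K_i))-2d\eta .$$

By strong concavity, all the points $s(K_j)$ are within $C\sqrt\eta$ of each other. Taking $w$ to be the one that attains $\eta$ gives

$$\Gamma(\lambda,\gamma)\le\sup_\eta(C\sqrt\eta-\gamma\eta^2)\le C\gamma^{-1/3}.$$

For the converse, use two users and set the other coordinates to zero. Let $\gamma\ge1$, $t=\gamma^{-1/3}/4$ and $w^\pm=(\frac12\pm t,\frac12\mp t)$. Let $K_1$ be the smallest region containing $w^+$ and $w^--2t^2\mathbf 1$, and let every other $K_i$ be its mirror image. The first-order condition gives $s(K_1)=w^+$ and $s(K_2)=w^-$. At prices $(\frac12,\frac12)$,

$$\Gamma\ge t-4\gamma t^4\ge\gamma^{-1/3}/5 .$$

By (5) and Theorem 1, the optimal shortfall that can be guaranteed to all users at once is $\tilde\Theta(T^{3/4}(AU)^{1/4})$.

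## 6. Conclusion

We characterized the anytime regret–violation trade-off of stochastic constrained contextual bandits for every finitely determined benchmark. Above the scale $\sqrt{AUT}$, every obstacle to learning is witnessed by one price vector and $d$ regions. When no such obstacle exists, virtual queues with inverse gap weighting attain the desired bounds up to logarithmic factors. Efficient planning for particular benchmarks and a characterization of terminal shortfall remain open.

## Appendix A. Proof of Lemma 6

**Existence of the plan.** Let $\bar s=(s_i(K_i))_{i\in[d]}$. Since $P\subseteq\bigcap_iK_i$, condition (1) gives $\operatorname{dist}(w,\bigcap_iK_i)^2\le\kappa AU\|w\|_n$ on $\bigcup_iK_i$.

Fix $\lambda$ and put $b=\lambda\cdot B\ge\beta(\lambda)$. By (4) and (5), some $w\in\bigcup_iK_i$ satisfies

$$\lambda\cdot(\bar s-w)\le\frac bT+\kappa b\|w\|_n\le\kappa(\lambda\cdot B)\Big(\frac1T+\|w\|_n\Big).$$

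Let $Y$ be the convex hull of the compact set $\{(\bar s-w)/(1/T+\|w\|_n):w\in\bigcup_iK_i\}$. We have shown that $\min_{y\in Y}\lambda\cdot(y-\kappa B)\le0$ for every $\lambda$. By the minimax theorem, some $y\in Y$ satisfies $y\le\kappa B$.

Write $y$ as a finite convex combination with weights $\omega(w)$. Then $\delta(w)=\omega(w)/(1/T+\|w\|_n)$ satisfies (2).

**Stage lengths.** The first increment has mass $1/(1+1/T)\ge1/2$, so $\ell\le2|n|$ in every stage. Each increment has mass at most $T$, and a new stage starts only if the previous plan has mass at most $T$. Hence $\ell\le2T$.

**Number of stages.** We use a zonotope analogue of the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $Z$ be a full-dimensional zonotope centered at the origin, and let $\|\cdot\|_Z$ be its gauge.

Adding a segment $[-g,g]$ increases the volume by $2\|g\|_2$ times the volume of the projection of $Z$ onto $g^\perp$. By symmetry, every chord of $Z$ parallel to $g$ has length at most $2\|g\|_2/\|g\|_Z$. So the increase is at least $\|g\|_Z\operatorname{vol}Z$.

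The volume of a zonotope is proportional to the sum of the absolute determinants of its generators. Adding several segments therefore increases it by at least the sum of their separate increases. Thus

$$\operatorname{vol}Z_{n+\delta}\ge\Big(1+\sum_w\delta(w)\|w\|_n\Big)\operatorname{vol}Z_n .$$

By (2), an increment of mass less than $T/2$ multiplies the volume by at least $3/2$. The volume stays between $2^{d+1}$ and $(2+4T)^{d+1}$, so there are at most $J-2$ such increments. An increment of mass at least $T/2$ can occur only in the last two stages. ∎

## Appendix B. Proof of Lemma 7

**Certified points are achievable.** Consider a completed stage and any sequence $\mathbf q$. Since $\chi_t\ge1$, we have $r(\mathbf q)\ge C_1\sqrt{U/\ell}$. For large $C_1$, each deviation in the definition of $\mathcal E$, averaged over the stage, is thus at most $r(\mathbf q)/2$. Also, (7) and Cauchy–Schwarz give

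$$\Big\|\hat y(\mathbf q)-\frac1\ell\sum_t\mu(x_t,q_t)\Big\|_\infty\le\frac1\ell\sqrt{\sum_t\chi_t(q_t)\sum_te_t}\le\frac{r(\mathbf q)}2. \tag{11}$$

Consequently, for every $\lambda\in\Delta_d$,

$$\lambda\cdot\hat y(\mathbf q)-r(\mathbf q)\le\frac1\ell\sum_t\max_a\lambda\cdot\mu(x_t,a)-\frac{r(\mathbf q)}2\le\max_{w\in K}\lambda\cdot w .$$

By separation, $\hat y(\mathbf q)-r(\mathbf q)\mathbf 1$ is dominated by a point of $K$. So $P\subseteq K$ after every completed stage. This also holds initially.

**The bound on $E$.** An increment $\delta$ is supported on plausible regions. By (1), (2) and $P\subseteq K$,

$$\sum_w\delta(w)\operatorname{dist}(w,K)^2\le\kappa AU .$$

Summing over at most $J$ increments and applying Cauchy–Schwarz gives $E\le\sqrt{J\kappa AU\ell}$.

**The true region is plausible.** Initially $\|w\|_n=1$ for all $w$, so (1) holds. Now consider a completed stage with plan $n$. Fix $w\in K$ and let $m=1/\|w\|_n\ge1$. By the definition of $Z_n$,

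$$m\tilde w=g+\sum_{u}\alpha(u)n(u)\tilde u,\qquad\text{with }\|g\|_\infty\le1\text{ and }|\alpha(u)|\le1 .$$

Define a plan $n'$ by giving each $u$ the weight $(1-\alpha(u))n(u)$, and adding weight $m$ at $w$. Then $\sum_un'(u)\tilde u=\sum_un(u)\tilde u+g$. Together with $|n'|\ge m\ge1$ and $w\in K$, this yields

$$\frac\ell3\le|n'|\le2\ell,\qquad \sum_un'(u)(u-v)\ge-2\cdot\mathbf 1,\qquad \sum_un'(u)\operatorname{dist}(u,K)\le2E .$$

Let $\pi$ mix the policies $\pi_u$ with weights $n'(u)/|n'|$. By (6), $\mu(\pi)\ge v-\epsilon\mathbf 1$ with $\epsilon\ell\le6E+8$. Lemma 5 gives

$$\sum_t\chi_t(\pi(x_t))\le CA\ell\sqrt{J\kappa}.$$

The mixture puts weight at least $m/(2\ell)$ on $\pi_w$, and $\chi_t$ is linear and nonnegative. Taking $q_t=\pi_w(x_t)$, we obtain

$$r(\mathbf q)^2\le\frac{C_1^2U}{\ell^2}\cdot\frac{2\ell}m\cdot CA\ell\sqrt{J\kappa}\le C'\sqrt{J\kappa}\,AU\|w\|_n ,$$

where $C'$ does not depend on $C_2$.

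By (6), (11) and $\mathcal E$, we have $\hat y(\mathbf q)\ge w-(r(\mathbf q)+1/T)\mathbf 1$. Rounding $[w-(2r(\mathbf q)+1/T)\mathbf 1]_+$ down to $\mathbb G$ therefore gives a certified point, so

$$\operatorname{dist}(w,P)\le2r(\mathbf q)+2/T .$$

Since $\|w\|_n\ge1/(2T+1)$, the square of the right side is at most $C''\sqrt{J\kappa}\,AU\|w\|_n$. Choosing $C_2\ge(C'')^2$ gives (1). ∎

## Appendix C. Proof of Lemma 8

We use the truncated second moment method (see Ingster and Suslina, 2003), with a separate stopping time for each $\theta$. Fix $i$. Let $\epsilon_t=\eta(w_t)/2$ if $a_t$ has the form $(i,w_t,j_t)$. Otherwise let $\epsilon_t=0$ and $j_t=1$. The likelihood ratio of $\mathbb P_{i,\theta}$ to $\mathbb P_0$ is

$$\Lambda^\theta_t=\prod_{t'\le t}\big(1+\epsilon_{t'}\psi_\theta(x_{t'},j_{t'})\xi_{t'}\big).$$

Let $\sigma_\theta$ be the first period with $\Lambda_t^\theta\ge\sqrt N$, or $\infty$ if there is none. Define

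$$\bar\Lambda_t=\frac1N\sum_\theta\Lambda^\theta_{t\wedge\sigma_\theta},\qquad m_t(j)=\frac1N\sum_\theta\Lambda^\theta_{t-1}\mathbb I\{\sigma_\theta\ge t\}\,\psi_\theta(x_t,j).$$

**The stopped mixture is close to one.** Given the past, and for fixed $j$, the variables $\psi_\theta(x_t,j)$ are independent across $\theta$. Each has mean $0$ and variance $1/(M-1)$. Therefore

$$\mathbb E_0\,m_t(j_t)^2\le\mathbb E_0\sum_jm_t(j)^2\le\frac2{N^2}\sum_\theta\mathbb E_0\big[(\Lambda_{t-1}^\theta)^2\mathbb I\{\sigma_\theta\ge t\}\big]\le\frac2{\sqrt N}. \tag{12}$$

Under $\mathbb P_0$, the process $\bar\Lambda_t$ is a martingale with increments $\epsilon_t\xi_tm_t(j_t)$. Since $N\ge T^4$ and $\log N\ge32d$,

$$\mathbb E_0|\bar\Lambda_\tau-1|\le\sqrt T\,N^{-1/4}\le N^{-1/8}\le\frac1{4d}. \tag{13}$$

**Stopping is unlikely.** Let $D_\theta$ be the relative entropy of $\mathbb P_{i,\theta}$ with respect to $\mathbb P_0$, up to time $\tau\wedge\sigma_\theta$. A sign with mean $\alpha$ has relative entropy at most $\alpha^2$ with respect to a fair sign. By the chain rule,

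$$D_\theta\le\mathbb E_{i,\theta}\sum_{t\le\tau\wedge\sigma_\theta}\epsilon_t^2\,\psi_\theta(x_t,j_t)^2 .$$

Use the identity $\psi_\theta^2=\frac1{M-1}+\frac{M-2}{M-1}\psi_\theta$ and the bound $\sum_{t\le\tau}\epsilon_t^2\le(I_0+1)/4$. In the terms that are linear in $\psi_\theta$, change measure to $\mathbb P_0$ with the factor $\Lambda^\theta_{t-1}$ and average over $\theta$. With (12), this gives

$$\frac1N\sum_\theta D_\theta\le\frac{I_0+1}{4(M-1)}+\frac14\sum_{t\le T}\mathbb E_0|m_t(j_t)|\le\frac{I_0}{2M}+1 .$$

Doob's maximal inequality gives $\mathbb P_0(\sigma_\theta\le\tau)\le N^{-1/2}$. By data processing,

$$D_\theta\ge\tfrac12\mathbb P_{i,\theta}(\sigma_\theta\le\tau)\log N-\log2 .$$

Hence

$$\frac1N\sum_\theta\mathbb P_{i,\theta}(\sigma_\theta\le\tau)\le\frac{I_0/M+4}{\log N}\le\frac1{4d}. \tag{14}$$

**Combining the bounds.** For an event $F$ determined by the first $\tau$ periods,

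$$\frac1N\sum_\theta\mathbb P_{i,\theta}(F)\ge\frac1N\sum_\theta\mathbb E_0\big[\Lambda_\tau^\theta\,\mathbb I_F\,\mathbb I\{\sigma_\theta>\tau\}\big]\ge\mathbb E_0[\bar\Lambda_\tau\mathbb I_F]-\frac1N\sum_\theta\mathbb P_{i,\theta}(\sigma_\theta\le\tau).$$

Now apply (13) and (14). ∎

## Appendix D. Proof of Theorem 2

Write $\beta_{D,T}$ for (5) with $D$ in place of $AU$. Directly from the definition,

$$\beta_{AU,T}=AU\,\beta_{1,H},\qquad\text{and}\qquad \beta_{D,H}\le D\,\beta_{1,H}\ \text{ for }D\ge1. \tag{15}$$

**Part (i).** Repeat Section 4.4 with $AU$ replaced by $1$ and $T$ by $H$. Use one action for each pair $(i,w)$, no contexts, $\psi\equiv1$ and $I_0=1/d^2$. This gives $d$ instances of the small problem.

The variables $X_i$ depend only on the actions up to time $\tau$, and not on the outcome at time $\tau$. Before that outcome, the relative entropy of instance $i$ with respect to $\mathbb P_0$ is at most $I_0/4$. By Pinsker's inequality, the total variation distance is less than $1/(2d)$. This bound replaces Lemma 8, and the same argument gives $\lambda\cdot B'\ge c\beta_{1,H}(\lambda)$ for all $\lambda$.

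By (15), the vector $AUB'/c$ meets the hypothesis of Theorem 1(i).

**Part (ii).** Theorem 1(ii) and (15) give $\lambda\cdot B/(AU)\ge c\beta_{1,H}(\lambda)$ for all $\lambda$.

In the small problem, predict each arm by its empirical mean, and by $0$ before its first pull. By Hoeffding's inequality, with probability at least $1-H^{-2}$, the squared error after $j$ pulls is at most $C\log H/j$ for all arms and all $j\le H$. So this predictor satisfies Assumption 2 with $U'=C\log^2H$.

Put $D=dkU'$. By (15), the vector $DB/(cAU)$ meets the hypothesis of Theorem 1(i) for the small problem. That theorem gives shortfalls $\tilde O(B_i/(AU)+\sqrt H)$. ∎
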